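# THE BREAKDOWN THRESHOLD OF LINEARIZED DISPLACEMENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first-order deformation bound for recursive interferometry suggests estimating a displacement by one least-squares solve. We determine, up to constants, the worst-case noise and strain that this estimator tolerates when the representation is chosen freely. Signals have a large bandwidth $N$, their wavelet coefficients identify most positions with a small margin $\eta$, and displacements range over a fixed small fraction of the window. The best tolerance is of order $\eta/\sqrt{\log N}$. No measurable, locally bounded representation that is differentiable along translations does better, even for strain without noise. A joint histogram of wavelet coefficients attains the bound. Nonlinear matching tolerates a level of order $\eta$, so the loss comes from the linearization.

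## 1. INTRODUCTION

A signal of bandwidth $N$ depends linearly on a displacement only over distances of order $1/N$. Smoothing extends this range but erases high-frequency signals. Mallat [1] stated that his recursive interference transform $I_J$, later called scattering [2], linearizes a deformation $D_\tau f(x)=f(x-\tau(x))$ up to the averaging scale $2^J$:

$$\|I_JD_\tau f-I_Jf+\tau\cdot\nabla I_Jf\|_2\le C\|f\|_2\big(2^{-2J}\|\tau\|_\infty^2+\log N\,\|\nabla\tau\|_\infty\big).\tag{1}$$

He proposed to neglect the right side and solve for $\tau(x)$. This is justified only if the error is small compared with the linear term, whose size (1) does not control. We ask how small this ratio can be made by any representation.

Later work refines upper bounds on the deformation error and exhibits unstable regimes [2, 3, 4], but does not give the conditioning of the linear system. The estimator is a Lucas–Kanade step [5] in a feature space, as used with designed and learned features [6, 7]. The trade-off between range and noise has been analyzed for linear smoothing [8], and Cramér–Rao bounds are known for random noise [9]. We know of no earlier lower bound on this trade-off that covers all representations.

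The closest argument is that of Khot and Naor [10], who use Fourier analysis on tori to show that certain quotients embed badly in Hilbert space. Das and Rosendal [11] place flat tori inside translation quotients. Those results bound Lipschitz constants of invariants. We borrow the Fourier method, but prove that an estimator returns a wrong answer, with no Lipschitz assumption. We also realize the perturbations as exact elastic deformations.

Section 2 defines the estimator and the signal classes. Section 3 states the threshold and proves the lower bound. Measured against the linear term, the best coefficient of $\|\nabla\tau\|_\infty$ in a local form of (1) is of order $\sqrt{\log N}$, for a fixed margin and a fixed quadratic term. Section 4 constructs representations that attain it.

## 2. LINEARIZED DISPLACEMENTS

We rescale so that $2^J=1$ and estimate the displacement at the origin. Other positions follow by translation.

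### 2.1 The Least-Squares System

Let $B$ be the unit ball of $\mathbf R^d$ and $T_tf=f(\cdot-t)$. Signals are real functions with finite local norm

$$\|f\|^2=c_d\int|f(y)|^2(1+|y|)^{-d-1}dy,$$

where $c_d$ makes $\|1\|=1$. Let $\mathbf V_N$ be the space of signals with spectrum in $\{|\omega|\le N\}$. Deformations $\tau$ are $C^1$, and $\|\nabla\tau\|_\infty$ is their *strain*.

A *representation* is a map $\Phi$ from signals to a separable real Hilbert space $\mathcal H$, subject to two conditions.

- For $f\in\mathbf V_N$, the map $t\mapsto\Phi(T_tf)$ is $C^1$. Its derivative at $0$ is written $L_f:\mathbf R^d\to\mathcal H$.
- The maps $f\mapsto\Phi(f)$ and $f\mapsto L_f$ are Borel and bounded on compact subsets of $\mathbf V_N$.

For example, $\Phi(f)=(I_Jf(0,\alpha))_\alpha$ has $L_f=-\nabla I_Jf(0,\cdot)$. A representation may also collect features from many positions.

The estimate $\hat\tau(f,g)$ is the minimizer of least norm of

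$$t\mapsto|\Phi(g)-\Phi(f)-L_ft|.$$

With $G_f=L_f^*L_f$, it satisfies

$$G_f\,\hat\tau(f,g)=L_f^*\big(\Phi(g)-\Phi(f)\big).\tag{2}$$

### 2.2 Signals With Identifiable Motion

Fix wavelets $\psi_1,\dots,\psi_{K-1}$ with $\hat\psi_k\in C_c^\infty(\mathbf R^d\setminus\{0\})$, and a low-pass filter with $\hat\psi_0\in C_c^\infty$. As in [1], the wavelets are analytic, $\hat\psi_k(\omega)\hat\psi_k(-\omega)=0$, and

$$|\hat\psi_0(\omega)|^2+\tfrac12\sum_{j\le0,\;k\ge1}\big(|\hat\psi_k(2^j\omega)|^2+|\hat\psi_k(-2^j\omega)|^2\big)$$

lies between a positive constant and $1$. Constants $c,C>0$ depend only on $d$ and these filters. Throughout, $N$ is larger than such a constant, and $\rho=N^{-1/4}$.

Put $\psi_{j,k}=2^{-dj}\psi_k(2^{-j}\cdot)$. Let $Wf(y)$ be the vector of the coefficients $f\star\psi_{j,k}(y)$, $j\le0$, $k\geq1$, whose filters meet $\{|\omega|\le N\}$. It has $O(\log N)$ real coordinates. Using Plancherel's formula for the part of $w$ near $B$, and kernel decay for the rest, gives

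$$\|Ww\|_{L^2(B)}\le C\|w\|.\tag{3}$$

The displacement of a periodic signal is ambiguous, so a margin is needed. A vector function $u$ is *$\eta$-separating* if every $y\in B$, outside a set of measure at most $8^{-d-1}|B|$, satisfies

$$|u(y)-u(z)|\ge\eta\quad\text{for all }z\in B\text{ with }|y-z|\ge\rho.\tag{4}$$

Among the signals $f\in\mathbf V_N$ with $\|f\|\le1$ we define two classes.

- $\mathcal S_N(\eta)$ consists of those for which $Wf$ is $\eta$-separating.
- $\mathcal A_N(\eta)$ consists of those with $\|T_yf-T_zf\|\ge\eta$ for all $y,z\in B$ with $|y-z|\ge\rho$.

The second condition says that exhaustive search recovers a rigid displacement to within $\rho$ under any noise of norm less than $\eta/2$. The first plays the same role for elastic displacements (Section 4.2). It holds for typical scale-invariant Gaussian textures (Section 4.3).

## 3. STABILITY AND BREAKDOWN

The first theorem shows that a small noise or a small strain defeats every representation.

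**Theorem 1** *There is $\eta_0>0$ with the following property. Let $0<\varepsilon\le\eta\le\eta_0$ and $\rho\le R\le1$, and let $\Phi$ be any representation.*

*(a) There are $f\in\mathcal S_N(\eta)\cap\mathcal A_N(\eta)$, a vector $t$ with $|t|=R$, and $w$ with $\|w\|\le\varepsilon$, such that*

$$|\hat\tau(f,T_tf+w)-t|\ge\frac R{\sqrt d}\Big(1-4N^{-c\,\varepsilon^2/\eta^2}\Big).$$

*(b) There are such $f$ and $t$, and a smooth $\tau$ with $\|\nabla\tau\|_\infty\le\varepsilon$ and $\|\tau-t\|_\infty\le C/N$, such that*

$$|\hat\tau(f,D_\tau f)-t|\ge\frac R{\sqrt d}\Big(1-4e^{-c\,(\varepsilon/\eta)\sqrt{\log N}}\Big).$$

For comparison, the estimate $\hat\tau=0$ has error $R$. The second theorem is the converse.

**Theorem 2** *For $0<\eta\le1$ there is a representation such that every $f\in\mathcal S_N(\eta)$ satisfies $|L_fv|\ge c|v|$ for all $v$, and*

$$|\Phi(D_\tau f+w)-\Phi(f)-L_f\tau(0)|\le C\Big(|\tau(0)|^2+\frac{\sqrt{\log N}}\eta\big(\|\nabla\tau\|_\infty+\|w\|\big)\Big)\tag{5}$$

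*whenever $|\tau(0)|\le1$ and $\|\nabla\tau\|_\infty\le c$. Hence $|\hat\tau(f,D_\tau f+w)-\tau(0)|$ obeys the same bound, with another constant $C$.*

*If $\eta\ge1/N$, another representation has these properties on $\mathcal A_N(\eta)$, for constant $\tau$.*

Fix a sufficiently small constant $R$. Say that $\Phi$ *tolerates the level $\varepsilon$* on a class if its error is at most $R/(2\sqrt d)$ for all $f$ in the class, whenever $|\tau(0)|\le2R$ and $\|\nabla\tau\|_\infty+\|w\|\le\varepsilon$. The two theorems give the threshold.

**Corollary 1** *For $\eta\le\eta_0$, the supremum of the levels tolerated by representations on $\mathcal S_N(\eta)$ lies between $c\eta/\sqrt{\log N}$ and $C\eta/\sqrt{\log N}$. This also holds for noise alone and for strain alone. If in addition $\eta\ge1/N$, it holds for noise alone on $\mathcal A_N(\eta)$.*

They also show how far (1) can be improved. Let $s_f$ be the least singular value of $L_f$.

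**Corollary 2** *Let $\eta\le\eta_0$ and $1\le\Lambda_0\le cN^{1/4}$. Suppose that every $f\in\mathcal S_N(\eta)$ has $s_f>0$ and*

$$|\Phi(D_\tau f)-\Phi(f)-L_f\tau(0)|\le s_f\big(\Lambda_0|\tau(0)|^2+\Lambda_1\|\nabla\tau\|_\infty\big)$$

*for $|\tau(0)|\le1$ and $\|\nabla\tau\|_\infty\le c$. Then $\Lambda_0\Lambda_1\ge c\sqrt{\log N}/\eta$, and Theorem 2 attains this order.*

Indeed, the estimation error is at most the expression in parentheses. Apply Theorem 1(b) with $R=1/(16\sqrt d\,\Lambda_0)$ and $\varepsilon=C\eta/\sqrt{\log N}$. The error exceeds $R/(2\sqrt d)$ and the quadratic term is at most half of this, so $\Lambda_1\varepsilon\ge R/(4\sqrt d)$.

These statements concern one least-squares solve and worst-case perturbations. They make no claim about iterated schemes.

The rest of this section proves Theorem 1. We build a torus of signals on which translations act linearly. Any nonconstant Fourier mode that varies slowly under translation must have high order in the phases, and a small phase jitter then destroys it.

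### 3.1 Frequencies Without Slow Interferences

Let $A\ge14^4$ be a large constant and $n=\lfloor\log N/(4\log A)\rfloor$. The modes of low order are

$$\mathcal M=\Big\{m\in\mathbf Z^n:\sum_k|m_k|^{1/2}\le n\Big\}.$$

They satisfy $\sum|m_k|\le n^2$, and $|\mathcal M|\le e^n\big(\sum_{u\in\mathbf Z}e^{-\sqrt{|u|}}\big)^n\le14^n$. Put $a_0=\frac N{4\sqrt d}(1,\dots,1)$.

**Lemma 1** *There are a constant $\delta>0$ and vectors $a_k\in N^{1/2}A^k[1,2]^d$, $1\le k\le n$, with two properties.*

*(i) If $(m_0,m)\in\mathbf Z\times\mathcal M$ is nonzero, every coordinate of $\sum_{k=0}^nm_ka_k$ has modulus at least $N^{3/8}$.*

*(ii) If $\rho\le|t|\le2$, then $|\sin(a_k\cdot t)|\ge\delta$ for at least $n/2$ indices $k\ge1$.*

*Proof.* Choose the $a_k$ independently and uniformly. Their coordinates are at most $2N^{3/4}$, so (i) is automatic when $m_0\ne0$. For $m_0=0$, condition on all the vectors except one with $m_k\neq0$. A union bound shows that (i) fails with probability at most $2d\,14^nN^{-1/8}\le2dN^{-1/16}$.

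Fix $t$ as in (ii). Condition on all coordinates of $a_k$ except the one where $t$ is largest in modulus. Then $a_k\cdot t$ is uniform on an interval of length at least $\pi$, so $|\sin(a_k\cdot t)|\le2\delta$ has probability at most $4\delta$. This occurs for $n/2$ or more indices with probability at most $(16\delta)^{n/2}$.

Take a union bound over a $1/N$-net of the annulus, which has at most $CN^d\le CA^{4d(n+1)}$ points. The failure probability tends to zero if $(16\delta)^{1/2}A^{4d}\le1/2$. Moving $t$ to a net point changes each sine by $O(N^{-1/4})\le\delta$. ∎

The next lemma gives a jitter that is small in $\ell^1$ and damps all the other modes. The $\ell^1$ bound will control the strain.

**Lemma 2** *For $\ell\ge1$ there is a symmetric random vector $\xi\in\mathbf R^n$ such that*

$$S(\xi):=\sum_k\min(|\xi_k|,1)\le8\ell,\qquad|Ee^{im\cdot\xi}|\le4e^{-\ell}\quad\text{for }m\in\mathbf Z^n\setminus\mathcal M.$$

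*Proof.* Start with independent stable variables with characteristic function $\exp(-\frac\ell n|u|^{1/2})$. Then $0\le Ee^{im\cdot\xi}\le e^{-\ell}$ outside $\mathcal M$. The truncation inequality gives

$$P(|\xi_k|>r)\le\frac r2\int_{-2/r}^{2/r}\frac\ell n|u|^{1/2}du\le\frac{2\ell}{n\sqrt r}.$$

Thus $E\min(|\xi_k|,1)\le4\ell/n$ and $Ee^S\le e^{7\ell}$. Hence $P(S>8\ell)\le e^{-\ell}$. Conditioning on $S\le8\ell$ gives the bound $2e^{-\ell}/(1-e^{-\ell})\le4e^{-\ell}$. ∎

### 3.2 A Torus of Deformable Templates

For $\theta\in(\mathbf R/2\pi\mathbf Z)^{n+1}$ put $\phi_k(y)=a_k\cdot y+\theta_k$. A normalized sum of the $n$ tones is not uniformly bounded, so we use the bounded Riesz products of Salem and Zygmund [12]. For a small constant $\beta\le1$ set

$$P_k=\prod_{l=1}^k\Big(1+\frac{i\beta}{\sqrt n}\cos\phi_l\Big),\qquad b_\theta=\operatorname{Im}P_n=\frac\beta{\sqrt n}\sum_{k=1}^nr_k\cos\phi_k,$$

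where $r_k=\operatorname{Re}P_{k-1}$. Every subproduct has modulus at most $2$. The templates are

$$f_\theta=\tfrac12\cos\phi_0+\lambda\,b_\theta\sin^2\phi_0,\qquad\lambda=C_1\eta.\tag{6}$$

The constants are chosen in the order $A,\delta,\beta,C_1,\eta_0$, the last so that $\lambda$ is small. Then $f_\theta\in\mathbf V_N$ and $|f_\theta|\le1$. Translation by $t$ replaces each $\theta_k$ by $\theta_k-a_k\cdot t$.

If a trigonometric polynomial $p$ has coefficients $p_\nu$ and frequencies at mutual distance at least $1$, then

$$\|p\|^2\le C\sup_x\int_{x+B}|p|^2\le C\sum|p_\nu|^2.\tag{7}$$

To see this, majorize $1_B$ by a nonnegative Schwartz function with spectrum in the open unit ball. Since $A$ is large, (7) applies to the frequencies $\sum_{k\ge1}m_ka_k$ with $|m_k|\le1$.

**Lemma 3** *Every $f_\theta$ belongs to $\mathcal S_N(\eta)\cap\mathcal A_N(\eta)$.*

*Proof.* For each $k\ge1$, some wavelet has Fourier transform of modulus at least $c$ at one of $\pm a_k$. By analyticity it vanishes at the other. Its spectrum lies in $\{|a_k|/C\le|\omega|\le C|a_k|\}$, with $C$ independent of $A$.

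The term $r_l\cos\phi_l$ has spectrum in $\{|a_l|/2\le|\omega|\le2|a_l|\}$. Write $\sin^2\phi_0=(1-\cos2\phi_0)/2$. For large $A$, the $n$ selected wavelets are distinct, and the $k$th sees only the term $\frac{\lambda\beta}{2\sqrt n}r_k\cos\phi_k$ of $f_\theta$. Since $\|\nabla r_k\|_\infty\le C|a_k|/\sqrt n$, freezing $r_k$ in the convolution gives the coefficient

$$\frac{\lambda\beta}{4\sqrt n}\Big(c_k\,r_k(y)e^{\pm i\phi_k(y)}+O(n^{-1/2})\Big),\qquad|c_k|\ge c.$$

For real $r,r'$ we have $|re^{i\phi}-r'e^{i\phi'}|\ge|r||\sin(\phi-\phi')|$. Suppose that $r_k(y)\ge1/2$ for at least $3n/4$ indices. For each $z$ with $\rho\le|y-z|\le2$, at least $n/4$ of them also satisfy Lemma 1(ii) with $t=y-z$. Therefore

$$|Wf_\theta(y)-Wf_\theta(z)|\ge c\beta\delta\lambda.\tag{8}$$

At every other $y$ we have $\frac1n\sum_k|P_{k-1}(y)-1|^2\ge1/16$. The squared moduli of the coefficients of $P_k-1$ sum to $(1+\beta^2/2n)^k-1\le\beta^2$. By (7), these exceptional points occupy measure at most $C\beta^2$ in $B$. This is at most $8^{-d-1}|B|$ for small $\beta$.

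Finally, for $y,z\in B$ with $|y-z|\ge\rho$, (3) and (8) give

$$\|T_yf_\theta-T_zf_\theta\|\ge c\|f_\theta-T_{z-y}f_\theta\|\ge c\|Wf_\theta-T_{z-y}Wf_\theta\|_{L^2(B)}\ge c\beta\delta\lambda.$$

Choose $C_1$ so that both lower bounds exceed $\eta$. ∎

The factor $\sin^2\phi_0$ in (6) leaves the extreme values of the carrier unchanged. This turns a change of $b_\theta$ into a change of variables.

**Lemma 4** *Let $\theta'=\theta+(0,\xi)$ with $S(\xi)\le8\ell$ and $\ell\ge1$. Then $\|T_t(f_{\theta'}-f_\theta)\|\le C\lambda\sqrt{\ell/n}$ for all $t$. Moreover $f_{\theta'}=D_\sigma f_\theta$ for a smooth $\sigma$ with*

$$N\|\sigma\|_\infty+\|\nabla\sigma\|_\infty\le C\lambda\ell/\sqrt n.$$

*Proof.* Put $q=\beta^2/2n$. For the difference of the two products $P_n$, the squared moduli of the coefficients sum to

$$2\Big((1+q)^n-\prod_k(1+q\cos\xi_k)\Big)\le Cq\sum_k(1-\cos\xi_k)\le C\ell/n.$$

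The first claim follows from (7).

For small $|p|$, define a smooth function $\zeta(u,p)$, with $\zeta(u,0)=0$, by

$$\sin\frac{u+\zeta}2=\sin\frac u2\,\sqrt{1-p(1+\cos u)},\qquad\cos\frac{u+\zeta}2=\cos\frac u2\,\sqrt{1+p(1-\cos u)}.$$

This is possible because the squares of the right sides add up to $1$. The function $\zeta$ is $2\pi$-periodic in $u$, and $\cos(u+\zeta)=\cos u+p\sin^2u$. Consequently

$$f_\theta=\tfrac12\cos(\phi_0\circ X_\theta),\qquad X_\theta(y)=y+\frac{a_0}{|a_0|^2}\,\zeta\big(\phi_0(y),2\lambda b_\theta(y)\big).$$

Bernstein's inequality gives $\|\nabla b_\theta\|_\infty\le CN^{3/4}$ and $\|\nabla^2b_\theta\|_\infty\le CN^{3/2}$. Hence $|\nabla X_\theta-\mathrm{Id}|\le C\lambda\le1/2$, so $X_\theta$ is a diffeomorphism, and $|\nabla^2X_\theta|\le CN$.

Changing one factor of $P_n$ at a time gives $\|b_{\theta'}-b_\theta\|_\infty\le4S(\xi)/\sqrt n$. Since $\phi_0$ is unchanged and $N^{-1/4}\le\ell/\sqrt n$, it follows that

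$$N|X_{\theta'}-X_\theta|+|\nabla X_{\theta'}-\nabla X_\theta|\le C\lambda\ell/\sqrt n.$$

Define $y-\sigma(y)=X_\theta^{-1}(X_{\theta'}(y))$. Then $f_{\theta'}=D_\sigma f_\theta$ and $|\sigma|\le2|X_{\theta'}-X_\theta|$. The chain rule gives $|\nabla\sigma|\le C(N|\sigma|+|\nabla X_{\theta'}-\nabla X_\theta|)$. ∎

### 3.3 Averaging Over Phases

*Proof of Theorem 1.* Take $\ell=c(\varepsilon/\eta)^2\log N$ for (a) and $\ell=c(\varepsilon/\eta)\sqrt{\log N}$ for (b), with $c$ small. If $\ell<1$ the claimed lower bound is negative, so assume $\ell\ge1$. Put $\kappa=4e^{-\ell}$, which is at least $N^{-1/8}$.

Let $\theta$ be uniform on the torus and let $\theta'=\theta+(0,\xi)$, with $\xi$ independent of $\theta$ and given by Lemma 2. Let $M$ be the $d\times d$ matrix whose $i$th column is

$$\frac1{2R}\Big(\hat\tau(f_\theta,T_{Re_i}f_{\theta'})-\hat\tau(f_\theta,T_{-Re_i}f_{\theta'})\Big).$$

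An exact estimator would give $M=\mathrm{Id}$.

Write $L_i(\theta)=L_{f_\theta}e_i$, $G=G_{f_\theta}$ and $a^i=(a_k\cdot e_i)_{0\le k\le n}$. We have

$$\Phi(T_{Re_i}f_\theta)-\Phi(T_{-Re_i}f_\theta)=\int_{-R}^RL_i(\theta-sa^i)\,ds.$$

The left side has mean zero over the torus, so the Fourier coefficient $\hat L_i(0)$ vanishes. By (2),

$$\operatorname{tr}(GM)=\sum_i\frac1{2R}\int_{-R}^R\langle L_i(\theta),L_i(\theta'-sa^i)\rangle\,ds.$$

Parseval's formula gives

$$E\operatorname{tr}(GM)=\sum_i\sum_{\mathbf m=(m_0,m)\ne0}|\hat L_i(\mathbf m)|^2\;Ee^{\mathrm i\,m\cdot\xi}\;\frac{\sin(R\,\mathbf m\cdot a^i)}{R\,\mathbf m\cdot a^i}.$$

If $m\in\mathcal M$, the last factor has modulus at most $N^{-1/8}$, by Lemma 1(i) and $R\ge\rho$. Otherwise the middle factor has modulus at most $\kappa$, by Lemma 2. Hence

$$E\operatorname{tr}(GM)\le\kappa\,E\operatorname{tr}G.$$

Fix a realization with $\operatorname{tr}(GM)\le\kappa\operatorname{tr}G$. If $G\ne0$, some unit eigenvector $v$ of $G$ has $\langle v,Mv\rangle\le\kappa$. If $G=0$, then $M=0$ and any unit vector will do. Some column of $M-\mathrm{Id}$ therefore has norm at least $(1-\kappa)/\sqrt d$. So for one of the vectors $t=\pm Re_i$,

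$$|\hat\tau(f_\theta,T_tf_{\theta'})-t|\ge R(1-\kappa)/\sqrt d.$$

The observed signal can be written in two ways:

$$T_tf_{\theta'}=T_tf_\theta+w=D_\tau f_\theta,\qquad w=T_t(f_{\theta'}-f_\theta),\quad\tau(y)=t+\sigma(y-t).$$

With the respective choices of $\ell$, Lemma 4 gives the bounds on $w$ in (a) and on $\tau$ in (b). Lemma 3 places $f_\theta$ in both classes. ∎

Recursive interferometry does not attain the threshold, because it never combines the phases of distant octaves.

**Proposition 1** *For $\eta\le\eta_0$ there is $f\in\mathcal S_N(\eta)\cap\mathcal A_N(\eta)$ whose interference coefficients $I_Jf(x,\alpha)$, of all orders, are constant in $x$. Its linear system has rank zero.*

*Proof.* Take $f=\frac{\lambda\beta}{2\sqrt n}\sum_{k\ge1}\cos\phi_k$. Then $\|f\|\le1$ by (7), and the proof of Lemma 3 applies with $r_k=1$. The low-pass output is zero. Each wavelet responds to at most one of the frequencies $\pm a_k$, so each $|f\star\psi_{j,k}|$ is constant. All its descendants are then constant too. ∎

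## 4. OPTIMAL REPRESENTATION WITH JOINT HISTOGRAMS

This section proves Theorem 2 by quantizing all the octaves together. The ingredients come from computer vision: vectors of filter responses as signatures of position [13], linearized square roots of histograms [14], and smoothing of histograms in place of signals [15]. Only the robustness of the construction is optimized. A single position can meet a number of bins polynomial in $N$.

### 4.1 Square-Root Histograms

Here $n$ is any dimension and $h>0$ is a bin width. Let $s(r)=\cos(\pi r/2)$ on $[-1,1]$ and $s=0$ elsewhere. Define

$$e_\alpha(p)=\prod_{i=1}^ns(p_i/h-\alpha_i),\qquad p\in\mathbf R^n,\ \alpha\in\mathbf Z^n.$$

Then

$$\sum_\alpha e_\alpha(p)^2=1,\qquad|e(p)-e(p')|_{\ell^2}\le\frac\pi{2h}|p-p'|.\tag{9}$$

For $n=1$, this holds because $e$ is a curve of speed $\pi/2h$ on the unit sphere. In general, inner products multiply, and $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$. Note also that $e_\alpha(p)e_\alpha(p')\ne0$ forces $|p-p'|<2h\sqrt n$.

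Let $\varphi$ be proportional to $\exp(-1/(1-|y|^2))$ on $B$ and zero outside, with $\|\varphi\|_2=1$. For measurable $u:\mathbf R^d\to\mathbf R^n$ set

$$Hu(x,\alpha)=\Big(\int\varphi(x-y)^2\,e_\alpha(u(y))^2\,dy\Big)^{1/2}.$$

**Lemma 5** *The following hold in $\ell^2(\mathbf Z^n)$, with constants independent of $n$ and $h$.*

*(i) $|Hu(0)-Hu'(0)|\le Ch^{-1}\|u-u'\|_{L^2(B)}$.*

*(ii) $Hu$ is $C^1$, $|\nabla Hu|\le C$, and $|Hu(-t)-Hu(0)+t\cdot\nabla Hu(0)|\le C|t|^2$ for $|t|\le1$.*

*(iii) $|H(D_\tau u)(0)-Hu(-\tau(0))|\le C\|\nabla\tau\|_\infty$ if $\|\nabla\tau\|_\infty\le1/2$.*

*(iv) If $u$ is $2h\sqrt n$-separating, then $|v\cdot\nabla Hu(0)|\ge c|v|$ for all $v$.*

*Proof.* (i) Apply the reverse triangle inequality for each $\alpha$, then (9).

(ii) Fix $\alpha$ and write $[p,p']=\int p(x-y)p'(x-y)e_\alpha(u(y))^2dy$. For $\gamma>0$ let $F=([\varphi,\varphi]+\gamma)^{1/2}$. Its derivatives in a unit direction are

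$$\partial F=\frac{[\varphi,\partial\varphi]}F,\qquad\partial^2F=\frac{[\partial\varphi,\partial\varphi]+[\varphi,\partial^2\varphi]-(\partial F)^2}F.$$

We have $(\partial F)^2\le[\partial\varphi,\partial\varphi]=[\varphi,(\partial\varphi)^2/\varphi]$, and $(\partial\varphi)^2/\varphi$ is bounded. By Cauchy–Schwarz, both derivatives are at most $C\|e_\alpha(u)\|_{L^2(3B)}$ in modulus on $2B$.

Letting $\gamma\to0$ gives the same bound for $\nabla Hu(\cdot,\alpha)$ and for its Lipschitz constant. The squares of these bounds sum over $\alpha$ to a constant. The same argument applies around every point.

(iii) Let $X(y)=y-\tau(y)$, $Y=X^{-1}$ and $\mathcal J=\det\nabla Y$. Change variables in $H(D_\tau u)(0)$, then use the reverse triangle inequality and (9). The distance is at most

$$\big\|\mathcal J^{1/2}\,\varphi\circ Y-\varphi(\cdot+\tau(0))\big\|_2.$$

We have $|\mathcal J-1|\le C\|\nabla\tau\|_\infty$. On the two supports, the arguments of $\varphi$ differ by $|\tau(Yz)-\tau(0)|\le2\|\nabla\tau\|_\infty$. This proves (iii).

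(iv) Let $|v|=1$. On the ball $B'$ with center $v/2$ and radius $1/4$, we have $\varphi\ge c$ and $-v\cdot\nabla\varphi\ge c$. Let $U$ be the set of points within $1/8$ of $v/2$ that satisfy (4) with margin $2h\sqrt n$. Then $|U|\ge c$.

Consider a bin $\alpha$ with $e_\alpha(u(y))\ne0$ for some $y\in U$. Every $z\in B$ that meets this bin is within $\rho\le1/8$ of $y$, hence lies in $B'$. If $\mu_\alpha=\|e_\alpha(u)\|_{L^2(B)}$ is nonzero, then

$$v\cdot\nabla Hu(0,\alpha)=\frac{\int\varphi\,(-v\cdot\nabla\varphi)\,e_\alpha(u)^2}{Hu(0,\alpha)}\ge c\mu_\alpha.$$

By (9), the sum of $\mu_\alpha^2$ over these bins is at least $|U|$. ∎

### 4.2 Elastic Displacements

We need a commutator estimate that is uniform in the number of octaves. It follows from classical square function theory, which we recall.

Let $\mathcal K=(\mathcal K_j)$ be finitely many operators whose kernels satisfy

$$|\mathcal K_j(x,z)|+2^j|\nabla_z\mathcal K_j(x,z)|\le a\,2^{-dj}(1+2^{-j}|x-z|)^{-d-2}.\tag{10}$$

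Write $\|\mathcal K\|$ for the norm from $L^2$ to $L^2(\ell^2)$. For bounded $q$, define

$$\mathcal C(\mathcal Kq)^2=\sup_Q\frac1{|Q|}\sum_{2^j\le\operatorname{side}(Q)}\int_Q|\mathcal K_jq|^2,$$

where $Q$ ranges over cubes. Then

$$\|\mathcal K\|\le C\big(a+\mathcal C(\mathcal K1)\big),\qquad\mathcal C(\mathcal Kq)\le C(a+\|\mathcal K\|)\|q\|_\infty.\tag{11}$$

The first inequality is the $T(1)$ theorem for square functions [16, 17]. The second follows by splitting $q$ between $3Q$ and its complement.

**Lemma 6** *If $|\tau(0)|\le1$ and $\varepsilon=\|\nabla\tau\|_\infty\le c$, then $\|WD_\tau f-D_\tau Wf\|_{L^2(B)}\le C\varepsilon\|f\|$.*

*Proof.* Fix one mother wavelet, write $\psi_{(j)}$ for its dilates, and keep the notation $X,Y,\mathcal J$. A change of variables gives

$$\Theta_jf:=(\psi_{(j)}\star D_\tau f)\circ Y-\psi_{(j)}\star f=\mathcal K_j(\mathcal Jf)+\psi_{(j)}\star((\mathcal J-1)f),$$

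where $\mathcal K_j(x,z)=\psi_{(j)}(Yx-Yz)-\psi_{(j)}(x-z)$. By the mean value theorem, (10) holds with $a=C\varepsilon$. Since $\Theta_j1=0$,

$$\mathcal K_j1=-\psi_{(j)}\star(\mathcal J-1)-\mathcal K_j(\mathcal J-1).$$

Apply the second inequality of (11) to both terms, then the first. This yields $\|\mathcal K\|\le C\varepsilon+C\varepsilon\|\mathcal K\|$. The norm is finite because there are finitely many scales. Hence $\|\mathcal K\|\le C\varepsilon$ and $\|\Theta\|\le C\varepsilon$.

Apply this bound to $f1_{5B}$. For $x\in X(B)\subset3B$ and $|z|\ge5$, the kernel of $\Theta$ has $\ell^2$ norm at most $C\varepsilon|z|^{-d-2}$. The rest of $f$ therefore contributes at most $C\varepsilon\|f\|$. Changing variables back to $B$ completes the proof. ∎

*Proof of Theorem 2 on $\mathcal S_N(\eta)$.* Let $n\le C\log N$ be the real dimension of $Wf(y)$. Set

$$h=\frac\eta{2\sqrt n},\qquad\Phi(f)=H(Wf)(0).$$

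By (3) and Lemma 5(i, ii), this is a representation with $L_f=-\nabla H(Wf)(0)$. Part (iv) gives $|L_fv|\ge c|v|$. By (i), (3) and Lemma 6,

$$|\Phi(D_\tau f+w)-H(D_\tau Wf)(0)|\le Ch^{-1}\big(\|\nabla\tau\|_\infty+\|w\|\big).$$

Parts (iii) and (ii) now give (5). ∎

Nonlinear matching avoids the logarithm. Let $f\in\mathcal S_N(\eta)$ and $g=D_\tau f+w$, with $|\tau(0)|\le1/4$ and $\|\nabla\tau\|_\infty+\|w\|\le c\eta$. For $|y|\le1/2$, let $z(y)\in B$ minimize $|Wg(y)-Wf(z)|$.

By Lemma 6, (3) and Chebyshev's inequality, more than half of these $y$ satisfy both $|Wg(y)-Wf(Xy)|<\eta/2$ and (4) at $Xy$. For those points, $|z(y)-Xy|<\rho$. The coordinatewise median of $y-z(y)$ is therefore within $\sqrt d(\rho+\|\nabla\tau\|_\infty)$ of $\tau(0)$.

### 4.3 Random Filters and Stationary Processes

One Gaussian estimate completes Theorem 2 and supplies natural members of $\mathcal S_N(\eta)$.

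**Lemma 7** *Let $Z=(Z_1,\dots,Z_n)$ consist of independent, smooth, centered real Gaussian fields on $B$. Suppose that $E|Z_k(y)-Z_k(z)|^2\ge s^2/n$ for $|y-z|\ge\rho$, and that $E\sup_B|\nabla Z|\le\Lambda s$ with $\Lambda\ge2$. For $0<\gamma<1$, the field $Z$ is $\gamma s$-separating with probability at least*

$$1-\Lambda^{-1}-(C\Lambda^2/\gamma)^{2d}(5\gamma)^n.$$

*Proof.* For a fixed pair with $|y-z|\ge\rho$, Chernoff's bound gives

$$P\big(|Z(y)-Z(z)|\le3\gamma s\big)\le P(\chi_n^2\le9\gamma^2n)\le(5\gamma)^n.$$

Apply this on a $\gamma/\Lambda^2$-net of the set of such pairs. Outside an event of probability $1/\Lambda$, we have $|\nabla Z|\le\Lambda^2s$. Moving to a net point then changes the difference by at most $2\gamma s$. ∎

*Proof of Theorem 2 on $\mathcal A_N(\eta)$.* We replace wavelets by random projections, in the manner of [18]. Let $\Gamma_1,\dots,\Gamma_n$ be independent isonormal Gaussian processes on the signal space, defined on a probability space $\Omega$. Let $u_f$ be a jointly measurable version of the mean-square continuous field

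$$u_f(y)=n^{-1/2}\big(\Gamma_k(T_{-y}f)\big)_{k\le n}.$$

Set $h=\eta/(20\sqrt n)$ and $\Phi(f)=Hu_f(0)\in L^2(\Omega;\ell^2)$.

For $y\in B$ we have $E|u_f(y)-u_g(y)|^2\le C\|f-g\|^2$. By Lemma 5(i), $\Phi$ is $C/h$-Lipschitz. Since $\Phi(T_tf)=Hu_f(-t)$, part (ii) shows that $\Phi$ is a representation. It also gives (5) for constant $\tau$, provided $n=O(\log N)$.

For $f\in\mathcal A_N(\eta)$, the field $u_f$ has a smooth version. The Bernstein and Sobolev inequalities give $E\sup_B|\nabla u_f|\le CN^{d+1}$. Apply Lemma 7 with $s=\eta\ge1/N$, $\Lambda=CN^{d+2}$, $\gamma=1/10$ and $n=\lceil C\log N\rceil$. With probability at least $1/2$, the field is $2h\sqrt n$-separating. Part (iv) gives $|L_fv|\ge c|v|$. ∎

**Proposition 2** *Let $F$ be a centered stationary Gaussian field of variance $1/2$, with power spectrum proportional to $|\omega|^{-d}$ on $1\le|\omega|\le N$ and zero elsewhere. There is a constant $\eta_1>0$ such that $P(F\in\mathcal S_N(\eta_1))\to1$ as $N\to\infty$.*

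*Proof.* The covariance of $F$ is bounded, and it is $O(1/\log N)$ at each fixed nonzero lag. Hence the variance of $\|F\|^2$ tends to zero, and $\|F\|\le1$ with probability tending to one.

Choose $n\ge c\log N$ scales at which the filters $\operatorname{Re}\psi_{j,1}$ have disjoint spectra inside $\{N^{1/2}\le|\omega|\le N\}$. The fields $F\star\operatorname{Re}\psi_{j,1}$ are independent coordinates of $WF$. Their covariances are $q(2^{-j}t)/\log N$, for a fixed Schwartz function $q$ with $q(0)>0$.

Since $2^{-j}\rho\ge cN^{1/4}$, Lemma 7 applies with a constant $s$ and $\Lambda=CN^{d+1}$. A sufficiently small constant $\gamma$ makes the failure probability tend to zero. ∎
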